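# Semifactual Explanations for Fixed GNNs: Aggregation, Exact Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation for a Graph Neural Network (GNN) flips as many edges as possible, within a given perturbation set, without changing the predicted label. Computing one is NP-hard, and exhaustive search may examine $2^{\Theta(n^2)}$ graphs on $n$ nodes. We ask how far this can be improved when the GNN is a fixed ReLU network and node features come from a fixed finite set. For max and sum aggregation, we give exact algorithms running in time $2^{O(n)}$ and $2^{O(n\log n)}$. For mean aggregation and for Graph Convolutional Networks (GCNs), evaluated in exact arithmetic, we construct fixed networks that encode 3-SAT with $m$ clauses on only $O(\sqrt{m\log m})$ nodes. These networks admit no $2^{O(n^{2-\delta})}$-time algorithm for any $\delta>0$, unless 3-SAT is solvable in time $2^{O(m^{1-\delta'})}$ for some $\delta'>0$. The GCN has three layers of at most five units. It relies on ties between class scores, which the mean network can avoid. Under the Exponential Time Hypothesis, the exponents for max and sum are optimal up to constant factors, and time $2^{o(n^2/\log n)}$ is impossible for mean and GCN. The lower bounds already hold for distinguishing whether no flip is possible or almost all are.

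## 1 Introduction

Explanations of GNN predictions are often stated in terms of edge changes. A counterfactual is a smallest change that alters the label, and a semifactual is a largest change that preserves it. Semifactuals for GNNs were introduced in [Alfano et al.], where the decision problem is shown to be NP-complete. This motivates the heuristic SEMIX proposed there, which is evaluated on a three-layer GCN with 20 hidden units.

NP-completeness leaves the cost of an exact answer largely open. A perturbation set may contain $\Theta(n^2)$ pairs, so exhaustive search has a quadratic exponent. On the other hand, a fixed GNN computes only $O(n)$ numbers, and one might search over those instead. Whether this helps depends on how much information each number can hold.

**Example 1.** Suppose that node $u$ must be linked to exactly $k$ out of $2k$ candidates, all with feature 1. Sum aggregation returns $k$ for every choice. A GCN weights a neighbor $v$ by $1/\sqrt{d_v}$, where $d_v$ is its degree plus one. If linking gives the candidates distinct squarefree values $d_v=O(k)$, then all $\binom{2k}{k}$ choices yield different aggregates. □

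We show that this difference carries over to the time needed to explain a prediction.

**Contributions.** Throughout, the GNN and the finite set of node features are fixed, while the graph and the perturbation set form the input.

- We construct a three-layer GCN and a four-layer mean GNN that encode $m$ clauses on $O(\sqrt{m\log m})$ nodes, in exact arithmetic (Section 4). Unless 3-SAT is solvable in time $2^{O(m^{1-\delta})}$ for some $\delta>0$, the power 2 in the exponent of exhaustive search cannot be lowered. The GCN, which uses tie-breaking, fits within the architecture evaluated in [Alfano et al.].
- We beat exhaustive search for every max or sum GNN, and for mean and GCN with $o(n/\log n)$-bit fixed-point precision (Section 5).
- We give two-layer networks showing that the algorithms for max and sum are optimal under the Exponential Time Hypothesis, up to constant factors in the exponent (Section 4).

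The reductions are unconditional. They also rule out approximation within the same time bounds, and they extend to counterfactuals. Table 1 summarizes the results.

| Aggregation | Upper bound (every GNN) | Nodes for $m$ clauses (some GNN) | Excluded by SH | Excluded by ETH |
|---|---|---|---|---|
| max | $2^{O(n)}$ | $O(m)$ | $2^{O(n^{1-\delta})}$ | $2^{o(n)}$ |
| sum | $2^{O(n\log n)}$ | $O(m/\log m)$ | $2^{O(n^{1-\delta})}$ | $2^{o(n\log n)}$ |
| mean, GCN | $2^{O(n^2)}$ evaluations | $O(\sqrt{m\log m})$ | $2^{O(n^{2-\delta})}$ | $2^{o(n^2/\log n)}$ |

*Table 1: Cost of semifactuals for fixed GNNs in exact arithmetic. SH and ETH are defined in Section 2.*

## 2 Preliminaries

Graphs $\mathcal G=(V,E,\mathbf X)$ are simple and undirected, with $n=|V|$. Node features belong to a fixed finite set of rational vectors. We write $N(u)$ for the neighbors of $u$, $N[u]=N(u)\cup\{u\}$, and $x_+=\max(x,0)$. The expression $[\cdot]$ denotes an indicator.

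**Networks.** A GNN $\Phi$ with $\kappa$ layers starts from the features $h^{(0)}_u$ and computes
$$h_u^{(i)}=\mathtt{update}_i\big(h_u^{(i-1)},\ \mathtt{aggregate}(h_v^{(i-1)}\mid v\in N(u))\big).$$
Each $\mathtt{update}_i$ is a ReLU network with rational weights and a linear output layer. Such networks can compute minima, maxima and absolute values. In a *max*, *sum* or *mean* GNN, $\mathtt{aggregate}$ is the corresponding coordinatewise operation, with value zero on an empty neighborhood. A bias-free *GCN* [Kipf and Welling, 2016] instead computes
$$h_u^{(i)}=\Big(W_i\sum_{v\in N[u]}\frac{h_v^{(i-1)}}{\sqrt{d_ud_v}}\Big)_+,\qquad d_u=|N[u]|.$$
The final embeddings are pooled by sum, mean or max, and a ReLU network, the *head*, turns the result into class scores. The label $\ell_\Phi(\mathcal G)$ is the class with the highest score, with ties going to the first class. Arithmetic is exact unless stated otherwise.

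**Hypotheses.** The *Satisfiability Hypothesis* (SH) states that, for every $\delta>0$, 3-SAT with $m$ clauses has no $2^{O(m^{1-\delta})}$-time algorithm [Stearns and Hunt, 1990]. The stronger *Exponential Time Hypothesis* (ETH) excludes time $2^{o(m)}$ [Impagliazzo et al., 2001]. Algorithms are deterministic.

At the cost of a constant factor in $m$, we assume that every variable occurs in at most three clauses, and that every clause has at most three literals, on distinct variables [Tovey, 1984]. There are then at most $3m$ variables. We also assume that $m$ exceeds a suitable constant.

## 3 Semifactual Explanations for a Fixed GNN

Given a *perturbation set* $E^p$ of unordered node pairs, a graph $\mathcal G'=(V,E',\mathbf X)$ is *allowed* if $E\Delta E'\subseteq E^p$. Edges in $E\setminus E^p$ are called *fixed*.

**Definition 1** ([Alfano et al.])**.** SG is the problem of finding an allowed graph with label $\ell_\Phi(\mathcal G)$ that maximizes $|E\Delta E'|$. We denote the maximum by $\mathrm{opt}$. CG is the problem of finding an allowed graph with a different label that minimizes $|E\Delta E'|$, if one exists.

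We measure the hardness of a network by how few nodes it needs to express a formula.

**Definition 2.** A GNN $\Phi$ *encodes 3-SAT on $\nu(m)$ nodes* if, for every fixed $\varepsilon\in(0,1)$, a formula $\varphi$ with $m$ clauses can be mapped in polynomial time to an instance with $O(\nu(m))$ nodes and $E^p\neq\emptyset$ such that:

i) $\mathrm{opt}=0$ if $\varphi$ is unsatisfiable;

ii) $\mathrm{opt}\ge(1-\varepsilon)|E^p|$ if $\varphi$ is satisfiable.

## 4 Computational Complexity

Our main result gives one network for each kind of aggregation.

**Theorem 1.** There exist:

a) a two-layer max GNN that encodes 3-SAT on $m$ nodes;

b) a two-layer sum GNN that encodes 3-SAT on $m/\log m$ nodes;

c) a bias-free three-layer GCN, with at most five units per layer and a linear head, that encodes 3-SAT on $\sqrt{m\log m}$ nodes;

d) a four-layer mean GNN that encodes 3-SAT on $\sqrt{m\log m}$ nodes.

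Parts (c) and (d) hold with any of the three poolings.

**Corollary 1.** For these networks, no algorithm with a running time excluded in Table 1 distinguishes $\mathrm{opt}=0$ from $\mathrm{opt}\ge(1-\varepsilon)|E^p|$, under the corresponding hypothesis.

*Proof.* For $n=O(m/\log m)$ we have $n\log n=O(m)$. For $n=O(\sqrt{m\log m})$ we have $n^2/\log n=O(m)$ and $n^{2-\delta}=O(m^{1-\delta/3})$. The remaining cases follow from $n=O(m)$. □

### 4.1 Max and Sum Aggregation

Both networks take one-hot node types as features and copy them through the first layer. They output two nonnegative integers, $\mathrm{viol}(u)$ and $\mathrm{used}(u)$. After sum pooling, class 1 has score $1/2$ and class 2 has score $\min(\sum_u\mathrm{viol}(u),\sum_u\mathrm{used}(u))$.

In both constructions, $\sum_u \mathrm{used}(u)$ is zero on $\mathcal G$ and positive on every other allowed graph. Thus $\mathcal G$ has label 1, and another allowed graph has label 1 exactly when $\mathrm{viol}$ vanishes everywhere.

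*Proof of Theorem 1(a).* Create a node for each literal, typed as positive or negative. Join each clause node to its literals, and join one *conflict* node per variable to its two literals. Add an isolated hub and $m$ isolated padding nodes. The set $E^p$ consists of the literal–hub pairs and all pairs of padding nodes.

The first layer computes three bits for each node: whether it is a positive literal adjacent to the hub, whether it is a negative literal adjacent to the hub, and whether it is a padding node with a padding neighbor. Their sum is $\mathrm{used}$. With $p^+$ and $p^-$ denoting the neighborhood maxima of the first two bits, the second layer computes
$$\mathrm{viol}(u)=\min([u\text{ is a conflict node}],p^+,p^-)+\min([u\text{ is a clause}],1-p^+,1-p^-).$$
This vanishes everywhere exactly when the literals joined to the hub are consistent and meet every clause. Padding pairs can be inserted freely, and they form a $1-o(1)$ fraction of $E^p$. □

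For sum aggregation, one node must handle $\Theta(\log m)$ variables or clauses. We arrange that its potential neighbors carry distinct powers of two.

*Proof of Theorem 1(b).* Let $b=\lfloor(\log_2m)/6\rfloor$. Partition the variables, and separately the clauses, into groups of size at most $b$, with $g=O(m/b)$ groups in total. Each occurrence of a variable in a clause joins two groups. This gives a bipartite multigraph of degree at most $3b$. By König's edge-coloring theorem, we can properly color the occurrences with colors $0,\dots,3b-1$ in polynomial time.

Give each variable group a *rank* in $\{0,\dots,b-1\}$ and each clause group a rank in $\{b,\dots,2b-1\}$, using each rank at most $r=\lceil g/b\rceil$ times. The occurrences of a color $j$ form a matching on the groups. Identifying groups of equal rank turns this matching into a bipartite multigraph of degree at most $r$. By König's theorem again, it splits into $r$ classes, within each of which all endpoints have distinct ranks. Create a *relay* of rank $j$ for each class. There are $3br=O(m/\log m)$ relays.

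Groups and relays are the *active* nodes. For each occurrence, put into $E^p$ the two pairs that join its relay to its two groups. Different occurrences give different pairs. Moreover, the potential active neighbors of each active node have distinct ranks. Hence
$$\mathrm{code}(u)=\sum_{v\in N(u)\text{ active}}2^{\mathrm{rank}(v)}<2^{3b}\le\sqrt m$$
determines which of these pairs are present at $u$. Let $S_u$ be the set of codes that satisfy the following condition.

- At a variable group, the pairs belonging to each variable are all present or all absent.
- At a relay, the two pairs of each occurrence are both present or both absent.
- At a clause group, every clause is satisfied when a present pair is read as a true variable.

Then $\varphi$ is satisfiable if and only if some choice of pairs gives $\mathrm{code}(u)\in S_u$ for all active $u$.

Add *table* nodes $t_a$ for $0\le a<2^{3b}$, and put $\{u,t_a\}$ into $E^p$ whenever $a\in S_u$. Add $2^{3b}$ positive and $2^{3b}$ negative *markers*. Join each active $v$ to $2^{\mathrm{rank}(v)}$ positive markers, and each $t_a$ to $a$ negative markers. These edges are fixed and are the only edges of $\mathcal G$. Finally, add $\lceil m/\log m\rceil$ padding nodes and put all pairs among them into $E^p$.

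The first layer computes $z_v$, the number of positive minus the number of negative markers adjacent to $v$. Thus $z_v=2^{\mathrm{rank}(v)}$ for active nodes, $z_{t_a}=-a$, and $z_v=0$ otherwise. The second layer computes
$$\mathrm{viol}(u)=\min\Big([u\text{ is active}],\ \Big|\sum_{v\in N(u)}z_v\Big|+\big|\#\{\text{table neighbors of }u\}-1\big|\Big),$$
$$\mathrm{used}(u)=\min\big([u\text{ is not a marker}],\ \#\{\text{non-marker neighbors of }u\}\big).$$
For active $u$, we have $\mathrm{viol}(u)=0$ exactly when $u$ has a single table neighbor $t_a$ and $a=\mathrm{code}(u)$. This is achievable at all active nodes if and only if $\varphi$ is satisfiable.

The graph has $O(m/\log m)$ nodes. The $\Theta(m^2/\log^2m)$ padding pairs can be inserted freely, and $E^p$ has only $O(m^{3/2})$ other pairs. □

### 4.2 Packing a Formula into a Matrix Equation

For parts (c) and (d), one node must handle $\Theta(n)$ bits, so lookup tables are no longer affordable. We first rewrite the formula as a single equation between small matrices.

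**Lemma 1.** For every fixed $\varepsilon\in(0,1)$, we can compute from $\varphi$ in polynomial time:

- sets $Q,U,C,\Lambda$, each of size $O(\sqrt{m\log m})$;
- matrices $B\in\{0,1\}^{Q\times U}$ and $L\in\{-1,0,1\}^{C\times\Lambda}$;
- a set $F\subseteq U\times C$ and an element $f_0\in F$.

For 0/1 matrices $Y$ supported on $F$, the following hold.

i) Every entry of $BYL$ has absolute value at most 6.

ii) If $\varphi$ is unsatisfiable, then $BYL=0$ only for $Y=0$.

iii) If $\varphi$ is satisfiable, then $BYL=0$ for some $Y$ with $Y_{f_0}=1$ and at least $(1-\varepsilon)|F|$ ones.

*Proof.* **Step 1: a sparse homogeneous system.** Take a 0/1 variable for each literal, two slack variables for each clause, and a chain $\xi_1,\dots,\xi_r$ with $r=\lceil32m/\varepsilon\rceil$. Impose the equations
$$(-1)^j\xi_j+(-1)^{j+1}\xi_{j+1}=0,\qquad y_x+y_{\neg x}-\xi=0,\qquad \sum_{l\in c}y_l-y_c'-y_c''-\xi=0$$
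for all $j<r$, all variables $x$, and all clauses $c$. Each occurrence of $\xi$ in the last two families stands for a different $\xi_j$ with $j$ odd.

All chain variables are equal in any solution. If they are 0, all variables are 0. A solution in which they are 1 exists exactly when $\varphi$ is satisfiable.

Enumerate all variables as $y_i$. Each $y_i$ has the same coefficient $\sigma_i=\pm1$ wherever it occurs, and it occurs in between one and four equations. Each equation has at most six variables. At most $8m$ variables lie outside the chain.

**Step 2: routing.** Name the variables and the equations by strings of $k-3$ bits, where $2^k=\Theta(m)$. Each occurrence of $y_i$ in an equation $e$ is a *wire*. Its start is a $k$-bit string, consisting of a three-bit tag that numbers the wires of $y_i$, followed by the name of $y_i$. Its end is a three-bit tag that numbers the wires of $e$, followed by the name of $e$. Extend the injective map from starts to ends to a permutation of $\{0,1\}^k$.

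Every such permutation is a composition of $2k-1$ permutations that change only bit $1,2,\dots,k,\dots,2,1$, respectively. The factors are computable in time polynomial in $2^k$ [Beneš, 1965; Waksman, 1968]. Between consecutive factors, rotate all strings by one position so that the bit to be changed comes first. The total rotation is zero.

We obtain positions $x_0(w),\dots,x_T(w)\in\{0,1\}^k$ for each wire $w$, leading from its start to its end, with $T=O(k)$. Distinct wires have distinct positions at each time. Each step either rotates all positions left, rotates all positions right, or changes the first bit of some positions.

Choose $a$ with $2^a=\Theta(\sqrt{2^k/k})$. For large $m$ we have $3\le a\le k-3$. For $0\le t\le T$, define
$$q_t(w)=(t;\ \text{bits }1,\dots,a+1,k\text{ of }x_t(w)),\qquad \lambda_t(w)=(t\bmod2;\ \text{bits }a+1,\dots,k\text{ of }x_t(w)).$$
Also let $q_{T+1}(w)=(T+1;\ \text{bits }4,\dots,a\text{ of }x_T(w))$. Let $Q$ and $\Lambda$ be the sets of values taken by the $q_t$ and the $\lambda_t$. Wire $w$ visits the following *cells* of $Q\times\Lambda$:
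$$(q_0,\lambda_0),\ (q_1,\lambda_0),\ (q_1,\lambda_1),\ \dots,\ (q_T,\lambda_T),\ (q_{T+1},\lambda_T).$$

The time and the parity recorded in a cell determine its place in this sequence. For $t\le T$, each of the cells $(q_t,\lambda_t)$ and $(q_t,\lambda_{t-1})$ determines $x_t(w)$, and hence $w$. Indeed, $\lambda_{t-1}$ contains bits $a+2,\dots,k-1$ of $x_t$ whatever the kind of step, and $q_t$ contains the remaining bits. The last cell records precisely the name of the equation. Therefore the only cells visited more than once are last cells, each shared by the wires of one equation.

**Step 3: the matrix equation.** We build a new homogeneous system with one equation per cell. Give $y_i$ coefficient $\sigma_i$ in the first cell of each of its wires. For each move between consecutive cells on a wire of $y_i$, introduce a new 0/1 variable. Its coefficient in both cells is $-\sigma_i$ if the move changes $q$, and $+\sigma_i$ if the move changes $\lambda$.

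Every visited cell other than a last cell contains two variables with opposite coefficients. Thus all variables along a wire of $y_i$ must equal $y_i$. The last cells then express the original equations. So the solutions of the two systems correspond, and no cell contains more than six variables.

The coefficients of each variable form a $Q\times\Lambda$ array $\mathbf u\mathbf c^{\mathsf T}$, where $\mathbf u$ is a 0/1 vector and $\mathbf c$ has entries in $\{-1,0,1\}$. For a move, this holds because its two cells share a row or a column. For $y_i$, it holds because its wires start at strings that differ only in their tags, and so have the same $\lambda_0$. Distinct variables occupy distinct sets of cells, and hence have distinct pairs $(\mathbf u,\mathbf c)$.

Let $U$ and $C$ be the sets of vectors $\mathbf u$ and $\mathbf c$ that occur, and let $F$ be the set of pairs that occur. Let $B$ have the vectors in $U$ as columns, and let $L$ have the vectors in $C$ as rows. Store each variable in its entry of $Y$, and let $f_0$ be the entry of $\xi_1$. The new system is exactly $BYL=0$, which proves (i) and (ii).

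Each $y_i$ has between $2T+2$ and $4(2T+2)$ copies, counting itself. Thus copies of variables outside the chain occupy at most a fraction $32m/r\le\varepsilon$ of $F$. This proves (iii).

It remains to bound the sizes. Clearly $|Q|=O(k2^a)$ and $|\Lambda|=O(2^{k-a})$.

- For each $t\le T$, the pair $(q_{t-1},q_t)$ is determined by bits $1,\dots,a+2,k-1,k$ of $x_{t-1}$ and the first bit of $x_t$. The value $q_{T+1}$ is determined by $q_T$. The vector $\mathbf u$ of $y_i$ is determined by at most $a$ bits of its name and its number of wires. Hence $|U|=O(k2^a)$.
- The pair $(\lambda_{t-1},\lambda_t)$ is determined by the parity of $t$, the kind of step, and bits $1,a,\dots,k$ of $x_{t-1}$. Hence $|C|=O(2^{k-a})$.

All four sizes are $O(\sqrt{k2^k})=O(\sqrt{m\log m})$. □

### 4.3 GCNs and Mean Aggregation

We now build a graph in which inserted edges represent $Y$, and in which three rounds of averaging evaluate a whole row of $BYL$ as one number. Averages depend on degrees, so the network must also verify that degrees are preserved.

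**The graph.** The *core* consists of:

- the *checks* $Q$, the *words* $U$ and the *columns* $C$;
- two *weight nodes* $\lambda^+,\lambda^-$ for each $\lambda\in\Lambda$;
- a *reference* node $z$, and a *test* node $t_v$ for each $v\in U\cup C$.

Join $q$ to $u$ when $B_{qu}=1$. Join $c$ to $\lambda^+$ when $L_{c\lambda}=1$, and to $\lambda^-$ when $L_{c\lambda}=-1$. Join each $t_v$ to $v$ and to $z$.

Let $P$ be three times the size of the core. Add four cliques $K_1,\dots,K_4$ with $6P$ nodes each, so that $n\le25P$. Join $K_2$ completely to $K_1$ and $K_3$, and join $K_4$ completely to $Q$. Then add edges as follows:

- from each word and column to $K_3$, until its degree is $2P$;
- from $z$ to $K_1$, until its degree is $2P$;
- from $\lambda^+$ and $\lambda^-$ to $K_1$, until each has a degree $\delta_\lambda\in[2P,3P]$ specified below.

The set $E^p$ consists of the pairs in $F$, which are absent from $\mathcal G$, and some deletable edges. If $v\in U\cup C$ lies in $f(v)$ pairs of $F$, then $f(v)$ of its edges to $K_3$ are deletable. Thus $|E^p|=3|F|$. Since the core has at most $P/2$ nodes, each word and column has at least $P$ fixed edges to $K_3$. Likewise, $z$ and each weight node have at least $P$ fixed edges to $K_1$.

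**An averaging network.** Let $\mathcal A$ be the operator that averages a function on the nodes, either always over $N[v]$ or always over $N(v)$. Suppose that in every allowed graph each node has a *scale* $\rho_v$ with the following properties.

- **(R1)** For some $\theta>0$, we have $\rho_v\ge\theta$ on the cliques, and $0<\rho_v\le5\theta$ on the words, columns, weight nodes and $z$.
- **(R2)** On $U\cup C\cup\{z\}$, the scale is one injective function of the degree.
- **(R3)** We have $\rho_{\lambda^+}=\rho_{\lambda^-}=\omega_\lambda$, and $\sum_\lambda n_\lambda\omega_\lambda\ne0$ for every nonzero integer vector with all $|n_\lambda|\le6$.

Define four functions, each equal to zero wherever it is not specified:

- $s=\rho$ on the nodes $\lambda^+$, and $s=-\rho$ on the nodes $\lambda^-$;
- $\tau=\rho$ on $U\cup C$, and $\tau=-\rho$ on $z$;
- $\gamma=\rho$ on all four cliques;
- $\gamma'=\rho$ on $K_1$.

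Each is a linear function of the one-hot node type multiplied by $\rho_v$. With $\Gamma=10^5$, let
$$\mathrm{viol}_1=\mathcal A^2\big((|\mathcal A\tau|-\Gamma\mathcal A\gamma)_+\big),\qquad \mathrm{viol}_2=\big(|\mathcal A^3s|-\Gamma\mathcal A^3\gamma'\big)_+.$$

Three layers of the form $g\mapsto(W\mathcal Ag)_+$ compute these values, using $(|x|-c)_+=(x-c)_++(-x-c)_+$ for $c\ge0$.

1. The first layer has five units: $(\pm\mathcal As)_+$, $\mathcal A\gamma'$, and $(\pm\mathcal A\tau-\Gamma\mathcal A\gamma)_+$.
2. The second has four: $(\pm\mathcal A^2s)_+$, $\mathcal A^2\gamma'$, and the average of the sum of the last two units above.
3. The third has three: $(\pm\mathcal A^3s-\Gamma\mathcal A^3\gamma')_+$ and $\mathrm{viol}_1$.

Give class 1 the score 0, and class 2 the sum of the three pooled outputs. Under any of the three poolings, the label is 1 exactly when $\mathrm{viol}_1$ and $\mathrm{viol}_2$ vanish everywhere.

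**Lemma 2.** Assume (R1)–(R3). Consider an allowed graph, and let $Y$ indicate its inserted pairs. Its label is 1 if and only if every word and column has degree $2P$ and $BYL=0$.

*Proof.* Averaging does not increase the maximum absolute value, so $|\mathcal A\tau|$ and $|\mathcal A^3s|$ are at most $5\theta$. We also use the following fact. If a nonnegative function is at least $x$ on $P$ neighbors of a node, then its average at that node is at least $x/25$.

Every node other than a test has at least $P$ neighbors in the cliques. There $\mathcal A\gamma\ge\theta/25$, so $(|\mathcal A\tau|-\Gamma\mathcal A\gamma)_+=0$. At a test $t_v$, we have $\mathcal A\gamma=0$, and $\mathcal A\tau$ is a positive multiple of $\rho_v-\rho_z$. The graph has no isolated nodes, so averaging cannot annihilate a nonzero nonnegative function. By (R2), $\mathrm{viol}_1$ vanishes everywhere exactly when all words and columns have the degree of $z$, namely $2P$.

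Next, we have successively:

- $\mathcal A\gamma'\ge\theta/25$ on $K_1\cup K_2$;
- $\mathcal A^2\gamma'\ge\theta/25^2$ on $K_1\cup K_2\cup K_3\cup\{z\}$;
- $\mathcal A^3\gamma'\ge\theta/25^3$ outside $Q\cup K_4$.

For a test, the last bound holds because $z$ has weight at least $1/3$ in its average. Since $\Gamma>5\cdot25^3$, the function $\mathrm{viol}_2$ vanishes outside $Q\cup K_4$.

A node within distance two of a check is a check, word, column or test, or lies in $K_3\cup K_4$. None of these nodes is adjacent to $K_1$, so $\mathcal A^3\gamma'=0$ on $Q$. Among them, only columns are adjacent to weight nodes. Therefore the only walks of length at most three from a check $q$ to a weight node have the form $q,u,c,\lambda^\pm$. In particular, $K_4$ is at distance at least four from the weight nodes, and $\mathrm{viol}_2$ vanishes on $K_4$.

Suppose that all words and columns have degree $2P$. Let $D\in\{2P,2P+1\}$ be the size of their averaging neighborhoods, and let $D_q$ be that of $q$. Summing over the walks above gives
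$$\mathrm{viol}_2(q)=\frac1{D_qD^2}\Big|\sum_{\lambda\in\Lambda}(BYL)_{q\lambda}\,\omega_\lambda\Big|.\tag{1}$$
By Lemma 1(i) and (R3), this is zero exactly when row $q$ of $BYL$ is zero. □

Lemma 2 yields the gap in Definition 2. The graph $\mathcal G$ has $Y=0$ and the correct degrees, so its label is 1. If $\varphi$ is unsatisfiable, then label 1 forces $Y=0$. The degree condition then forbids all deletions, so $\mathrm{opt}=0$.

If $\varphi$ is satisfiable, insert the pairs given by Lemma 1(iii). At each word and column, delete as many edges to $K_3$ as were inserted there. The label remains 1, and at least $3(1-\varepsilon)|F|=(1-\varepsilon)|E^p|$ pairs are flipped.

Since $n=O(\sqrt{m\log m})$, it only remains to realize the averaging network and its scales.

*Proof of Theorem 1(c).* Put $g_v^{(i)}=h_v^{(i)}/\sqrt{d_v}$. Since ReLU is positively homogeneous, a bias-free GCN layer becomes $g^{(i)}=(W_i\mathcal Ag^{(i-1)})_+$, with $\mathcal A$ averaging over $N[v]$. Thus a GCN on one-hot types is an averaging network with $\rho_v=1/\sqrt{d_v}$. Its outputs are multiplied by the positive factors $\sqrt{d_v}$, which does not affect whether they vanish.

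Property (R2) is immediate, and (R1) holds with $\theta=(25P)^{-1/2}$. Choose the numbers $\delta_\lambda+1$ to be distinct squarefree integers in $(2P,3P]$. There are $(6/\pi^2+o(1))P$ such integers, whereas $|\Lambda|\le P/6$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [Besicovitch, 1940]. Since $1/\sqrt d=\sqrt d/d$, property (R3) follows. □

Adding zero units gives a GCN with three layers of 20 units, as in the experiments of [Alfano et al.].

*Proof of Theorem 1(d).* Use an additional binary feature to *mark* half of $K_1$ and one node of $K_3$. Choose the edges to the cliques so that each node in $U\cup C\cup\{z\}$ has exactly one marked neighbor, joined by a fixed edge.

Let $J=\lfloor\log_7P\rfloor$. Assign to the elements $\lambda$ distinct pairs $(p,j)$, where $p\in(2P,3P]$ is prime and $0\le j<J$. By the prime number theorem, there are $(1+o(1))P/\ln7>|\Lambda|$ such pairs. Give each of $\lambda^+,\lambda^-$ degree $p$ and exactly $7^j$ marked neighbors.

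Let $\rho_v=1$ on the cliques. Elsewhere, let $\rho_v$ be the fraction of neighbors of $v$ that are marked. One mean layer computes the one-hot type multiplied by $\rho_v$: it copies the coordinates of clique types, and takes the minimum of every other type coordinate with the marked fraction. The next three layers are the averaging network over $N(v)$.

Property (R1) holds with $\theta=1$, and (R2) holds because $\rho_v=1/|N(v)|$ on the relevant nodes. For (R3), suppose that $\sum_{p,j}n_{p,j}7^j/p=0$ with all $|n_{p,j}|\le6$. Clearing denominators shows that each $p$ divides $\sum_jn_{p,j}7^j$. This integer has absolute value less than $7^J\le P<p$, so it is zero. Reducing modulo 7 repeatedly shows that every $n_{p,j}$ is zero. □

In these two networks, label 1 is assigned through a tie. For mean aggregation, the tie can be removed.

**Proposition 1.** Theorem 1(d) holds with a sum-pooled network whose two class scores differ by at least $2^{-O(n)}$ on every allowed graph of the constructed instances.

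*Proof.* Let $\Pi=e^{(1+o(1))P}$ be the product of the primes in $(2P,3P]$. Choose $0<a_p<p$ with $a_p\Pi/p\equiv1\pmod p$. Then $\sum_pa_p/p=I+1/\Pi$, where $I$ is a nonnegative integer smaller than the number of primes. Subtract $p$ from $a_p$ for $I$ of the primes. Now $\sum_pa_p/p=1/\Pi$ and $0<|a_p|<p$.

Add a check $q^*$, a word $u^*$, and, for each $p$, a column $c_p$ and a weight node $w_p$. Add the fixed edges $q^*u^*$, $u^*c_p$ and $c_pw_p$. Attach the new nodes to the cliques as before, giving $w_p$ degree $p$ and $|a_p|$ marked neighbors. Keep $P$ unchanged. Only $O(P/\log P)$ nodes were added, so the core still has at most $P/2$ nodes.

The nodes $w_p$ have two new types, according to the sign of $a_p$. They feed a second signal $s^*(w_p)=a_p/p$ in place of $s$, which the network processes in the same way. By the proof of Lemma 2, $(|\mathcal A^3s^*|-\Gamma\mathcal A^3\gamma')_+$ vanishes except at $q^*$. There it equals $\eta/(6P+1)$, where $\eta=1/(4P^2\Pi)$. Give class 1 one tenth of this pooled value as its score.

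If some degree is wrong, the score of class 2 is at least $1/(2n^4)$. Otherwise, by (1), it is either zero or at least $\eta/(25P)$. For large $P$, each nonzero value is more than twice the score of class 1. So Lemma 2 still holds, and the scores differ by at least $\eta/(70P)=2^{-O(n)}$. □

### 4.4 Further Consequences

The same networks are hard for counterfactual reasoning.

**Corollary 2.** For the networks of Theorem 1, the lower bounds of Table 1 also hold for deciding whether any counterfactual exists.

*Proof.* In (a) and (b), add two padding nodes joined by a fixed edge. Then $\sum_u\mathrm{used}(u)$ is always positive. In (c) and (d), insert $f_0$ into $\mathcal G$ and remove it from $E^p$. This raises the degrees of its endpoints to $2P+1$. In all four cases, $\mathcal G$ now has label 2, and some allowed graph has label 1 exactly when $\varphi$ is satisfiable. □

The membership of SG in $\mathbf{FP}^{\mathbf{NP}[\log n]}$ stated in [Alfano et al.] should be read as concerning the value $\mathrm{opt}$. If a semifactual graph could be output with $O(\log n)$ oracle queries, we could try all polynomially many sequences of answers and keep the best valid output, as in [Krentel, 1988]. By Theorem 1(b), this would give $\mathbf P=\mathbf{NP}$.

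## 5 Computation

We now beat exhaustive search whenever aggregates take few values. A *$\beta$-bit implementation* of a mean GNN or GCN rounds all intermediate values to $\beta$ fractional bits. It adds the rounded messages exactly before applying the normalization of the receiving node.

**Theorem 2.** SG and CG can be solved in time:

a) $2^{O(n)}$ for every fixed max GNN;

b) $2^{O(n\log n)}$ for every fixed sum GNN;

c) $2^{O(n(\beta+\log n))}$ for a $\beta$-bit implementation of any fixed mean GNN or GCN.

The same bounds hold for node classification.

*Proof.* For each layer $i$, we find a set $S_i$ that contains the aggregate of every subset of the messages received by a node, in any $n$-node graph.

For max, suppose that the embeddings of layer $i-1$ lie in a finite set independent of $n$. Their coordinatewise maxima, together with a neutral symbol for the empty set, form a finite set $S_i$. The embeddings of layer $i$ then also lie in a finite set. By induction, $|S_i|=O(1)$.

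For sum, the updates are Lipschitz and have fixed rational weights. By induction, every coordinate in layer $i$ is a multiple of a fixed rational and has magnitude $O(n^i)$. Hence we can take $|S_i|=n^{O(1)}$.

In case (c), sums of rounded messages are multiples of $2^{-\beta}$ of polynomial magnitude, so $|S_i|=(2^\beta n)^{O(1)}$. Here we also add a preliminary round that sums ones, which gives each node its degree.

Let $S=\prod_iS_i$, and let $\oplus$ be the aggregation operation applied to all layers at once. Enumerate the $|S|^n$ maps $a:V\to S$. Treating $a(u)$ as the list of aggregates at $u$, compute all embeddings, the resulting label, and the list $\mu(v)$ of messages sent by each node $v$. Say that an allowed graph *realizes* $a$ if
$$\bigoplus_{v\in N(u)}\mu(v)=a(u)\quad\text{for all }u\in V.$$
By induction on the layers, a graph that realizes $a$ has exactly the computed embeddings, and hence the computed label. Conversely, every allowed graph realizes the map given by its true aggregates.

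For each $a$ with the required label, find the best realizing graph by dynamic programming. A state is a vector in $S^V$ of partial aggregates. The initial state accounts for the fixed edges. Process the pairs $\{u,v\}\in E^p$ one at a time. Omitting the edge leaves the state unchanged. Including it combines $\mu(v)$ into coordinate $u$ and $\mu(u)$ into coordinate $v$. Discard states outside $S^V$, which never arise for a realizing graph.

For each state, keep one choice of edges with the most flips (for SG) or the fewest flips (for CG). After the last pair, read the entry for state $a$. The total time is $|S|^{2n}$ times a polynomial. For node classification, only the test on the label changes. □

Part (c) shows that high precision is necessary for the near-quadratic lower bound. With $O(\log n)$ bits, mean and GCN also admit time $2^{O(n\log n)}$.

## 6 Related Work

NP-hardness of GNN counterfactuals is shown in [Verma et al., 2024], and semifactuals are treated in [Alfano et al.]. A survey of related complexity results, together with inapproximability results for counterfactuals, is given in [Artelt et al., 2025].

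The closest works fix the network, as we do. Sandrock et al. [2026] prove completeness results for several explanation queries, and give algorithms for bounded GNNs on graphs of bounded treewidth. Their counterfactual reduction from Vertex Cover keeps the node set, so it yields an exponent linear in $n$. Lu et al. [2025] prove hardness of structural robustness for fixed sum, mean and max GNNs by reduction from Subset Sum. Their exact search is exponential in the number of modifiable edges. Neither work separates the three aggregations by running time. The order obtained here differs from the expressiveness ranking of [Xu et al., 2019], in which sum lies above mean.

Several of our tools are established. The small range of ReLU embeddings under sum aggregation is used in [Khalife and Basu, 2023] to bound expressiveness. The dynamic program follows the approach to integer programs with few constraints in [Papadimitriou, 1981]. Grouping logarithmically many objects and separating neighbors by colors follows [Cygan et al., 2017]. Routing networks are used to give formulas a regular structure in [Polishchuk and Spielman, 1994]. Superlinear exponents are known for other problems on edge sets, such as list edge coloring [Kowalik and Socała, 2018].

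Our instances can be written with $s=O(n^2)$ bits, so the ETH bound for mean and GCN is $2^{\Omega(s/\log s)}$. Braulov et al. [2026] report that no known ETH lower bound exceeds this in terms of bit length, and hypothesize that no reduction from sparse 3-SAT can.

## 7 Conclusions

For fixed GNNs with finitely many feature values, the worst-case cost of semifactuals depends on the aggregation. Max and sum admit exponents $n$ and $n\log n$, both optimal under ETH. In exact arithmetic, mean and GCN require exponent $n^{2-o(1)}$ already under SH, even to tell whether any nonempty perturbation preserves the label.

The lower bounds use constructed weights and perturbation sets, so they do not describe typical trained models. Two questions remain open: whether the logarithmic gap for mean and GCN can be closed, and whether the three-layer GCN can be made to avoid ties.
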